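# A SHORT PROOF OF YAMATO'S THEOREM ON THE SEQUENTIAL ESTIMATION OF A DENSITY AND ITS MODE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This note gives a short, self-contained proof of the main result of Yamato [12], his Theorem 4, on the uniform consistency of a recursive density estimate and the consistency of its mode. The proof rests on one identity, which writes the estimate as an inner product with an average of independent vectors.

Let $X_1,X_2,\dots$ be independent random vectors in $R^m$ with a common density $f$. Given a real kernel $K$ and bandwidths $h_j>0$, put

$$K_j(y)=\frac1{h_j^m}K\Big(\frac y{h_j}\Big),\qquad \hat f_n(x)=\frac1n\sum_{j=1}^nK_j(x-X_j). \tag{1.1}$$

We write $k(u)=\int e^{iu'y}K(y)\,dy$ for the Fourier transform of $K$. The conditions on the bandwidths and the kernel are the following.

(1.2) $h_1\ge h_2\ge\cdots$, $\ h_n\to0$ and $n^{1/2}h_n^m\to\infty$.

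(1.3) $K$ is continuous, $K$ and $k$ are absolutely integrable, and $\int K(y)\,dy=1$.

(1.4) $k$ is real and, as a function of any one coordinate, is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

Yamato's theorem says that, under these conditions and for uniformly continuous $f$, $\sup_x|\hat f_n(x)-f(x)|\to0$ in probability. If $f$ has a unique mode, the mode of $\hat f_n$ converges to it in probability.

These conditions differ from the wording of [12] in two places, and in both they are what the proof there uses. First, condition (4.1) of [12] has the limit $0$, a misprint for $\infty$: with the normal kernel and $h_n^m=n^{-2}$ one has $\hat f_n(X_n)\ge nK(0)$. Second, $K$ is only called measurable there, but the inversion formula is applied at every point. This selects the continuous function to which $K$ is almost everywhere equal. Such a convention is needed, since raising $K$ on a countable set can make $\hat f_n$ unbounded without changing $k$.

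Parzen [6] proved the corresponding theorem for the estimate in which all $n$ observations share one bandwidth. The estimate (1.1) is due to Wolverton and Wagner [11] and Yamato [12], and Yamato's proof adapts Parzen's. Almost sure convergence of (1.1) was later studied by Davies [2], Devroye [3] and Wegman and Davies [10]. Mokkadem, Pelletier and Thiam [5, Proposition 1] obtain strong consistency of the mode from an exponential inequality. They assume a Hölder continuous kernel, tail conditions on $K$ and $f$, and regularly varying bandwidths, so their result does not contain Yamato's. His own proof is the simplest earlier one known to us under (1.2)–(1.4).

For a single positive definite kernel, it is standard to write the kernel as an inner product (Aronszajn [1]) and to view a kernel average as a sample mean in Hilbert space (Smola et al. [7]; see also [8]). Reproducing kernel spaces were applied to the uniform convergence of variable-bandwidth estimates in [9]. The difficulty in (1.1) is that each observation has its own kernel. Our observation is that (1.4) makes the regions under the Fourier transforms of $K_1,K_2,\dots$ nested, so that one inner product represents all these kernels at once. The arguments for the bias and for the mode are classical and go back to [6]. We write them out in full.

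In section 2 we treat the bias, and in section 3 we derive the identity and bound the random error. Section 4 completes the proof of Yamato's theorem. In section 5 we show that the same identity gives convergence with probability one under the same conditions. In section 6 we compare the two proofs and show that (1.4) cannot simply be deleted.

## 2. Uniform asymptotic unbiasedness.

LEMMA 1. *A uniformly continuous integrable function $g$ on $R^m$ vanishes at infinity, and hence is bounded.*

PROOF. Given $\varepsilon>0$, there is $\delta>0$ such that, for every $x$, $|g(x)|$ exceeds by at most $\varepsilon$ the average of $|g|$ over the ball of radius $\delta$ about $x$. By integrability this average tends to zero as $|x|\to\infty$. ∎

LEMMA 2. *If $f$ is uniformly continuous and* (1.2), (1.3) *hold, then $\sup_x|E\hat f_n(x)-f(x)|\to0$.*

PROOF. Let $\omega$ be the modulus of continuity of $f$, which is bounded by Lemma 1. Since $EK_j(x-X_j)=\int K(y)f(x-h_jy)\,dy$ and $\int K=1$,

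$$\sup_x|E\hat f_n(x)-f(x)|\le\frac1n\sum_{j=1}^n\int|K(y)|\,\omega(h_j|y|)\,dy. \tag{2.1}$$

The $j$-th integral tends to zero by dominated convergence, and so the averages do too. ∎

## 3. The random error as an inner product.

Put $D_n(x)=n\{\hat f_n(x)-E\hat f_n(x)\}$.

THEOREM 1. *Under* (1.2)–(1.4), *for every density $f$,*

$$E\sup_x|\hat f_n(x)-E\hat f_n(x)|^2\le\frac{K(0)^2}{nh_n^{2m}}. \tag{3.1}$$

PROOF. We have $k\ge0$. Indeed, by (1.4), $k\le k(u)$ on an orthant with vertex $u$, so $k(u)<0$ would contradict integrability. Changing one coordinate at a time, (1.4) also gives $k(h_ju)\le k(h_nu)$ for $j\le n$. Thus the sets

$$A_j=\{(u,t)\in R^m\times R:\ 0<t<k(h_ju)\}$$

have finite measure and increase with $j$.

Regard the complex square integrable functions of $(u,t)$ as a real Hilbert space, with $\langle a,b\rangle=(2\pi)^{-m}\,\mathrm{Re}\iint a\bar b\,dt\,du$ and norm $\|\cdot\|$. Let $\Phi_j(x)$ be the function equal to $e^{-iu'x}$ on $A_j$ and to $0$ elsewhere. For $j\le n$ we have $A_n\cap A_j=A_j$. Integrating out $t$ and using Fourier inversion, we get

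$$\langle\Phi_n(x),\Phi_j(y)\rangle=\frac1{(2\pi)^m}\,\mathrm{Re}\int e^{-iu'(x-y)}k(h_ju)\,du=K_j(x-y). \tag{3.2}$$

In particular $\|\Phi_j(x)\|^2=K_j(0)=K(0)h_j^{-m}$.

Each $\Phi_j$ is bounded and continuous in $x$, so we may define $\xi_j=\Phi_j(X_j)-E\Phi_j(X_j)$ and $S_n=\xi_1+\dots+\xi_n$. By (3.2) and Schwarz's inequality,

$$D_n(x)=\langle\Phi_n(x),S_n\rangle,\qquad \sup_xD_n(x)^2\le K_n(0)\,\|S_n\|^2. \tag{3.3}$$

The $\xi_j$ are independent with mean zero, so their variances add:

$$E\|S_n\|^2=\sum_{j=1}^nE\|\xi_j\|^2\le\sum_{j=1}^nK_j(0)\le nK_n(0). \tag{3.4}$$

Hence $E\sup_xD_n(x)^2\le nK_n(0)^2$, which is (3.1). ∎

## 4. Uniform consistency and the sample mode.

THEOREM 2 (Yamato). *Let $f$ be uniformly continuous and let* (1.2)–(1.4) *hold. Then*

$$\Delta_n=\sup_x|\hat f_n(x)-f(x)|\xrightarrow{P}0. \tag{4.1}$$

*Moreover $\hat f_n$ attains its maximum. If $f$ has a unique mode $\theta$, and $\theta_n$ is a random vector maximizing $\hat f_n$, then $\theta_n\xrightarrow{P}\theta$.*

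PROOF. Lemma 2 and Theorem 1 give $E\Delta_n^2\to0$, and (4.1) follows.

By inversion, $|K(y+z)-K(y)|\le\int|e^{-iu'z}-1|\,|k(u)|\,du$, so $K$ is uniformly continuous. By Lemma 1, $K$ and therefore $\hat f_n$ vanish at infinity. Being continuous with integral $1$, $\hat f_n$ attains its maximum on a nonempty compact set. The lexicographically least point of this set is one measurable choice of $\theta_n$.

Fix $\varepsilon>0$. Since $f$ is continuous, vanishes at infinity and has the unique mode $\theta$, the number $\eta=f(\theta)-\sup_{|x-\theta|\ge\varepsilon}f(x)$ is positive. On the other hand,

$$f(\theta)\le\hat f_n(\theta)+\Delta_n\le\hat f_n(\theta_n)+\Delta_n\le f(\theta_n)+2\Delta_n. \tag{4.2}$$

Thus $|\theta_n-\theta|\ge\varepsilon$ implies $\Delta_n\ge\eta/2$, and the probability of this tends to zero by (4.1). ∎

The proof of Yamato's theorem is now complete and uses nothing from the remaining sections.

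## 5. Strong consistency.

Inequality (3.3) holds for every sample, and $S_n$ is a partial sum of one fixed sequence. We can therefore strengthen Theorem 2 by expanding $\|S_n\|^2$. Treating the cross terms of such a square as a martingale is a familiar device; see Hall [4] for the integrated square error.

THEOREM 3. *Let $f$ be uniformly continuous and let* (1.2)–(1.4) *hold. Then $\Delta_n\to0$ with probability one. If $f$ has a unique mode $\theta$, then also $\theta_n\to\theta$ with probability one.*

PROOF. Put $S_0=0$, $D_0=0$ and $d_j=\langle S_{j-1},\xi_j\rangle$. Then $\|S_n\|^2=\sum_{j\le n}(\|\xi_j\|^2+2d_j)$ and $\|\xi_j\|^2\le4K_j(0)$. By (1.2), $c_n=K_n(0)/n^{1/2}$ tends to zero, and (3.3) gives

$$\sup_x|\hat f_n(x)-E\hat f_n(x)|^2\le4c_n^2+\frac{2c_n}{n^{3/2}}\sum_{j=1}^nd_j. \tag{5.1}$$

By (3.2), $\langle S_{j-1},\Phi_j(x)\rangle=D_{j-1}(x)$, so

$$d_j=D_{j-1}(X_j)-\int D_{j-1}(x)f(x)\,dx.$$

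Since $X_j$ is independent of $X_1,\dots,X_{j-1}$, the $d_j$ are martingale differences. Using $|K_l|\le K_l(0)\le K_j(0)$ for $l<j$, which follows from (3.2) and (1.2), we obtain

$$Ed_j^2\le\sup_xED_{j-1}(x)^2\le\sup_x\sum_{l<j}EK_l(x-X_l)^2\le jK_j(0)\,(\sup f)\int|K|=O(j^{3/2}). \tag{5.2}$$

The partial sums of $\sum_j j^{-3/2}d_j$ thus form a martingale bounded in mean square, and they converge with probability one. By Kronecker's lemma, $n^{-3/2}\sum_{j\le n}d_j\to0$ with probability one. Now (5.1) and Lemma 2 give the first assertion, and (4.2) gives the second as before. ∎

We have not compared these conditions in detail with those of [2] and [3], and we claim no priority for the statement of Theorem 3.

## 6. Comparison with the original proof.

In (4.6)–(4.11) of [12], the random error is written as the Fourier integral of a weighted random trigonometric sum. The absolute value and the expectation are moved inside the integral, the sum is estimated at each frequency, and (1.4) is used to majorize the square root that results.

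Here (1.4) and Fourier inversion yield the exact formula (3.2) before any randomness enters. After that no integral over frequencies remains. The supremum is removed by Schwarz's inequality, and the only probabilistic fact needed is that the variances of independent terms add. For the bias and the mode, [12] appeals to two lemmas and to several outside proofs, which Lemma 1, (2.1) and (4.2) replace.

Yamato's bound on the random error is itself brief, and it has the same order $n^{-1/2}h_n^{-m}$ as ours. The saving in that step is therefore more in structure than in length: the error at all points is controlled by the length of a single sum of independent vectors. This is why Theorem 3 needs no discretization, no exponential inequality and no further assumption.

For Parzen's estimate the integrability of $k$ is enough to control the random error. One might therefore hope for a still simpler proof that makes no use of (1.4). The following example rules this out.

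EXAMPLE. *Let $m=1$ and let $f$ be a continuous density supported in $[0,1]$. There are $\{h_n\}$ and $K$ satisfying* (1.2) *and* (1.3), *with $K\ge0$ and $k\ge0$, such that $\sup_x\hat f_n(x)\to\infty$ with probability one along a fixed subsequence.*

PROOF. Choose $a_j\in[j^{1/4},(j+1)^{1/4})$ linearly independent over the rationals, and put $h_j=1/a_j$. Then (1.2) holds. For each $n$ let

$$G_n(y)=e^{-h_n^2y^2}\cos^{2M}(Ny),$$

where $M$ and $N$ depend on $n$ and are chosen as follows.

As $N\to\infty$, $\int G_n$ tends to $4^{-M}\binom{2M}{M}\sqrt\pi/h_n$. Fix an integer $M$ making this limit less than $1$. By Kronecker's approximation theorem, the points $(sa_1,\dots,sa_n)$, $s\ge0$, are dense modulo $\pi$. By compactness there is then $T>0$ such that, for any real $t_1,\dots,t_n$, some $s\in[0,T]$ satisfies $\cos^{2M}(sa_j-t_j)>1/2$ for all $j\le n$. Fix $N\ge T$ with $\int G_n\le1$.

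Given $X_1,\dots,X_n\in[0,1]$, take $t_j=Na_jX_j$ and $x=s/N\in[0,1]$. Then

$$G_n\Big(\frac{x-X_j}{h_j}\Big)\ge\frac1{2e}\qquad(j\le n). \tag{6.1}$$

Let $n_l=2^{8l}$ and $K=c\sum_{l\ge1}2^{-l}G_{n_l}$, with $c$ chosen so that $\int K=1$. We have $0\le G_n\le1$, and the Fourier transform of $G_n$ is a positive combination of shifted Gaussian functions with total integral $2\pi$. Hence (1.3) holds, $K\ge0$ and $k\ge0$. By (6.1),

$$\sup_x\hat f_{n_l}(x)\ge\frac{c\,2^{-l}}{2e\,n_l}\sum_{j\le n_l}j^{1/4}\ge\frac{2c}{5e}\,2^l\to\infty.\qquad∎$$
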